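# Finding Near Neighbors with One Copy of the Data: The Threshold for Cluster Pruning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster pruning stores each of $n$ points once, groups the points into about $\sqrt n$ clusters, and uses a small table to decide which clusters a query should read. Chierichetti et al. observed that it attains high *normalized competitive similarity*, and explained this with a generative model. We determine when an index of this shape can guarantee competitive similarity $1-\varepsilon$ on every corpus in $\mathbb R^d$ and for every query.

We prove three results for top-1 search. (1) If $d\ln(2/\varepsilon)\le C\ln n$ for a constant $C$, then $\sqrt n$ clusters and a table of $\sqrt n$ numbers give query time $n^{1-\delta(C)}$, and each query succeeds with high probability. (2) If also $d\le 10^{-4}C^{-2}\ln n$, then $\delta=\Omega(C^{-2})$, and one index is correct for all queries at once. (3) For $\varepsilon\le1/16$, any one-copy index that chooses what to read from a table of $n\log_2 n$ bits must read $n^{1-o(1)}$ points once $d\to\infty$ and $d\log(1/\varepsilon)=\omega(\log n)$. This lower bound is unconditional.

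**Keywords:** Clustering, Nearest Neighbor, Maximum Inner Product, Macbeath Regions

## 1. INTRODUCTION

Let $S$ be a corpus of $n$ points in $\mathbb R^d$. A query $q$ asks for the $K$ points with the largest similarity $q\cdot x$. This covers cosine similarity and, with one extra coordinate, Euclidean distance.

Chierichetti, Panconesi, Raghavan, Sozio, Tiberi and Upfal [1] studied cluster pruning for this problem. They stressed two advantages over p-spheres [2]: it needs neither copies of the data nor knowledge of the query distribution. Their quality guarantees, however, assume that corpus and queries both come from a hierarchical mixture of Gaussians. For arbitrary corpora they showed that random clustering can become unbalanced already in dimension $\Theta(\log n)$.

This leaves a basic question. Can *some* single partition of an arbitrary corpus serve arbitrary queries? We show that, outside constant dimension, the answer depends on how $d\log(1/\varepsilon)$ compares with $\log n$.

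### 1.1 The technique

Our main construction keeps the query rule of [1]: rank the leaders by similarity to the query and follow the best $b$. The preprocessing changes in three ways.

First, leaders are drawn uniformly from the *volume* of a slightly enlarged convex hull $P$ of the corpus. A leader $z$ is responsible for the points whose reflection through $z$ stays in $P$. For every query, either the best leader already yields a good answer, or one of the best few leaders is responsible for the optimum.

Second, leaders do not own points. The corpus is cut once into small clusters, and a leader lists the clusters that meet its region. Rounding a region up to whole clusters enlarges it, but a mixed-volume inequality shows that the regions we need remain polynomially smaller than $P$.

Third, a region of small volume may still hold many points. We then split those points off and index them separately. Volume can shrink only by a total factor $\varepsilon^{-O(d)}$, so the recursion has constant depth.

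This construction loses factors $2^{O(d)}$. When $d$ is too large for that, our hypothesis forces $\varepsilon$ to be at least a constant, and a second construction (§2.2) takes over.

### 1.2 The clustering algorithm

Assume $d\ln(2/\varepsilon)\le C\ln n$ with $C\ge1$. Set
$$\eta=\varepsilon/2,\qquad \alpha=\frac1{8C},\qquad \nu=n^{-1/8},\qquad \rho=n^{-1/(2048C^2)}.$$
Let $N=\lceil c_0\,2^d\nu^{-1}d\ln n\rceil$ for a large absolute constant $c_0$, and let $b=\lceil 3\nu N/2\rceil$. Write $\Delta=\operatorname{conv}S-\operatorname{conv}S$. For nonempty $G\subseteq S$ define
$$P_G=\operatorname{conv}G+\eta\Delta,\qquad \Delta_G=P_G-P_G,\qquad V(G)=\operatorname{vol}\Delta_G .$$

**Algorithm 1: Hull Clustering$(G)$**, first called with $G=S$.

1. Choose a maximal subset of $G$ whose pairwise distances exceed $\eta^\alpha/2$ in the norm with unit ball $\Delta_G$. Attach each point of $G$ to a nearest chosen point. Call the resulting classes *cells*.
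2. Draw $N$ independent uniform *leaders* from $P_G$. For each leader $z$, record at most $d+1$ *witnesses* in $G$ whose convex hull meets $z+\eta\Delta$.
3. Let $M(z)=P_G\cap(2z-P_G)$. Let $G_z$ be the union of the cells that contain a point of $M(z)$.
4. For nonempty $G_z$, estimate $V(G_z)/V(G)$. Declare $z$ *thin* if the ratio is at most $n^{-1/(128C)}$, and not thin if it exceeds $n^{-1/(256C)}$. In between, either answer is allowed.
5. Set $R=G$ and go through the thin leaders. Whenever $|G_z\cap R|>\rho|G|$, call Hull Clustering$(G_z\cap R)$ and remove those points from $R$.
6. The nonempty intersections of the cells with the final $R$ are *clusters*. Each thin leader $z$ lists those contained in $G_z$.

We call each invocation a *node*. Every point ends up in exactly one cluster of one node.

**Answering a query.** At every node, rank the leaders by $q\cdot z$. Read the witnesses of the best leader and the clusters listed by the best $b$ leaders. Return the best point read.

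### 1.3 Model and metrics

A *partition index* stores each point once, in an array, and keeps a *table*. From the query and the table alone it names the array positions to be read. Cluster pruning without replication has this form, whatever the clustering, the leaders or the number of levels.

Let $\mathit{best}_K$ and $\mathit{worst}_K$ be the mean similarities of the $K$ best and the $K$ worst points. Following [1], an answer of $K$ points with mean similarity $s$ has competitive similarity
$$CS_K=\frac{s-\mathit{worst}_K}{\mathit{best}_K-\mathit{worst}_K},$$
which we take to be $1$ if the denominator vanishes. Put $w(q)=\mathit{best}_1-\mathit{worst}_1$. A point $x$ is *$\varepsilon$-good* if $q\cdot x\ge\mathit{best}_1-\varepsilon w(q)$, that is, if $CS_1\ge1-\varepsilon$. Throughout, $0<\varepsilon\le1/2$, and $n$ is large in terms of the quantities declared constant.

The upper bounds count a real number as one word and do not analyze rounding. Preprocessing is polynomial in $n$. It uses linear programming, linear algebra, and sampling and volume estimation for convex bodies [3, 4] as subroutines. We treat the sampler as exact, since its error can be absorbed into the failure probability. The lower bound counts bits and allows unlimited computation.

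### 1.4 Results

**Upper bounds.** For every constant $C$, the condition $d\ln(2/\varepsilon)\le C\ln n$ allows a partition index with query time $n^{1-\delta(C)}$ (Theorem 2.7). Nothing is assumed about norms, margins, bit lengths or distributions. With a table of size $O(n^{3/4})$, the result extends to $CS_K$ for $K$ up to a small power of $n$ (Corollary 2.8).

When also $d\le10^{-4}C^{-2}\ln n$, Hull Clustering gives $\delta=\Omega(C^{-2})$ and is correct for all queries simultaneously (Theorem 2.1). In particular it finds *exact* nearest neighbors on the grid $\{0,\dots,U\}^d$ when $d\log(2dU)=O(\log n)$ (Corollary 2.3).

**Lower bound.** For $\varepsilon\le1/16$, every partition index with a table of $n\log_2 n$ bits has
$$\delta=O\!\left(\frac{\log n}{d\log(1/\varepsilon)}+\frac1d+\frac1{\log n}\right)$$
(Theorem 2.9). So for growing $d$ the condition above cannot be relaxed.

Our exponents are small, and we report no experiments.

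### 1.5 Related prior work

In fixed dimension, partition trees answer halfspace queries in time about $n^{1-1/\lfloor d/2\rfloor}$ with near-linear space [5]. The polynomial saving disappears as soon as $d\to\infty$. Arya, da Fonseca and Mount [6] answer approximate directional width queries very quickly, with space $\varepsilon^{-(d-1)/2}$. In our range that is $n^{\Theta(C)}$.

Hashing and filtering achieve near-linear space in high dimension [7, 8], but their error is measured against $\|x\|\,\|q\|$, which can be far larger than $w(q)$. For partial match on $O(\log n)$ Boolean coordinates, Chan [9] and Andoni, Jiang and Weinstein [10] obtain truly sublinear time with space such as $n^{1.1}$. Recent analyses of inverted files give recall guarantees relative to a query distribution [11, 12]. None of these works gives truly sublinear time at error $\varepsilon w(q)$, with near-linear space, for arbitrary real corpora throughout our range.

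Under the Strong Exponential Time Hypothesis, Chen [13] rules out subquadratic constant-factor approximation of the maximum inner product in dimension $\omega(\log n)$. He also gives algorithms for batches of queries. Saha, Xu and Ye [14] rule out the exact problem in dimension $\omega(1)$. Our lower bound covers only partition indexes, but needs no hypothesis.

We borrow several tools. The sets $M(z)$ are Macbeath regions, which were brought to range searching in [15] and are central to [6]. Lemma 2.5 is a weak, constructive form of the regular $M$-ellipsoid theorem of Milman and Pisier [16]. Its correlated reweighting resembles Lovett's rectangle argument [17]. Splitting off dense caps is due to Andoni and Razenshteyn [18], and Step 5 above is a volumetric analogue. We also use Frank–Wolfe iteration [19] and sign sketches [20]. The hard instance is a form of partial match, as studied by Rivest [21].

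## 2. THEORETICAL ANALYSIS

We may assume that $S$ affinely spans $\mathbb R^d$, since otherwise we work in its affine hull. We may also assume $w(q)>0$. Let $x^*$ denote a best point for $q$.

We use two standard sampling bounds [22, 23]. Consider a family of sets of VC dimension $k$, and let $0<\varphi,\gamma<1/2$. Each of the following holds with probability at least $1-\gamma$, for suitable absolute constants.

* **(S1)** With $O((k+\log\frac1\gamma)/\varphi^2)$ samples, every set's share of the sample is within $\varphi$ of its probability.
* **(S2)** With $O((k\log\frac1\varphi+\log\frac1\gamma)/\varphi)$ samples, every set of probability $p\ge\varphi$ has a share between $p/2$ and $3p/2$.

### 2.1 Hull Clustering

**THEOREM 2.1.** *Let $C\ge1$ be constant. Suppose $d\ln(2/\varepsilon)\le C\ln n$ and $d\le10^{-4}C^{-2}\ln n$. With probability at least $1-1/n$, Hull Clustering produces at most $\sqrt n$ clusters and a table of at most $\sqrt n$ words, and the index returns an $\varepsilon$-good point for every query in time $n^{1-10^{-4}/C^2}$.*

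The main step is to show that the leaders we need are thin. Fix a node $G$ containing $x^*$. Choose $\theta$ so that the cap
$$\Gamma=\{y\in P_G: q\cdot y\ge\theta\}$$
has volume $\nu\operatorname{vol}P_G$.

**LEMMA 2.2.** *If $\theta\le q\cdot x^*-\eta w(q)$, then every $z\in\Gamma$ with $G_z\ne\emptyset$ satisfies $V(G_z)\le16^d\nu^\alpha V(G)$.*

PROOF. Let $y^*$ maximize $q\cdot y$ over $P_G$. Let
$$\Gamma'=\{y\in P_G:q\cdot y\ge2\theta-q\cdot y^*\}$$
be the cap of twice the depth. Since $(y^*+\Gamma')/2\subseteq\Gamma$, we have
$$\operatorname{vol}\Gamma'\le2^d\nu\operatorname{vol}P_G\le2^d\nu V(G).$$
If $y\in M(z)$, then $2z-y\in P_G$, so $q\cdot y\ge2\theta-q\cdot y^*$. Hence $M(z)\subseteq\Gamma'$. By the hypothesis on $\theta$, also $x^*+\eta\Delta\subseteq\Gamma\subseteq\Gamma'$.

The set $M_0=M(z)-z$ is convex and symmetric about the origin. Define
$$g(t)=\operatorname{vol}(M_0+\eta\Delta+t\Delta_G)/V(G).$$
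We bound $g$ at $t=1$ and at $t=\eta$.

Both $M_0$ and $\eta\Delta$ lie in $\Delta_G/2$, so $g(1)\le2^d$.

Since $\Delta_G\subseteq(1+2\eta)\Delta\subseteq2\Delta$, the body measured by $g(\eta)$ lies in $M_0+3\eta\Delta$. This lies in a translate of $\Gamma'+3\Gamma'=4\Gamma'$. Thus $g(\eta)\le8^d\nu$.

By Minkowski's theorem on mixed volumes, $g(t)=\sum_ic_it^i$ for $t\geq 0$, with all $c_i\ge0$. Hölder's inequality gives
$$g(\eta^\alpha)=\sum_i c_i^{1-\alpha}(c_i\eta^i)^\alpha\le g(1)^{1-\alpha}g(\eta)^\alpha\le8^d\nu^\alpha .$$

Two points of one cell differ by a vector of $\eta^\alpha\Delta_G$. Hence $\operatorname{conv}G_z\subseteq M(z)+\eta^\alpha\Delta_G$, and
$$\Delta_{G_z}\subseteq2\,(M_0+\eta\Delta+\eta^\alpha\Delta_G).$$
Taking volumes proves the lemma. □

PROOF OF THEOREM 2.1. At each node apply (S2), with $\varphi=2^{-d}\nu$ and $\gamma=n^{-3}$, to the following families:

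* all halfspaces;
* for each $x\in G$, the intersections of halfspaces with $(x+P_G)/2$.

Each family has VC dimension at most $d+1$, so $N$ leaders suffice. Run each volume test with failure probability $n^{-3}$. Until something fails, the counts below bound the numbers of nodes and leaders. A union bound therefore shows that nothing fails, with probability at least $1-1/n$. This event does not involve the query.

*Size.* For every nonempty $G$,
$$(2\eta)^d\operatorname{vol}\Delta\le V(G)\le2^d\operatorname{vol}\Delta.$$
The two bounds differ by a factor $\eta^{-d}\le n^C$. Each recursive call divides $V$ by at least $n^{1/(256C)}$, so the depth is at most $D=256C^2$. A node has fewer than $1/\rho$ children. Hence there are at most $(D+1)\rho^{-D}=(D+1)n^{1/8}$ nodes.

The set $G$ lies in a translate of $\Delta_G$. By the usual packing bound, a node has at most $(1+4\eta^{-\alpha})^d\le5^dn^{1/8}$ cells. Leaders, witness pointers and lists together take $10^dn^{3/8}\operatorname{polylog}n\le\sqrt n$ words. The number of clusters is smaller still.

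*Time.* Each list holds at most $\rho|G|$ points, because $R$ only shrinks during Step 5. Nodes of equal depth are disjoint. Apart from the witnesses, a query therefore reads at most
$$b\rho(D+1)n=2^d\,n^{1-1/(2048C^2)}\operatorname{polylog}n$$
points. Since $2^d\le n^{10^{-4}/C^2}$, the claimed time follows.

*Quality.* Consider the node $G$ one of whose clusters contains $x^*$, and define $\theta$ and $\Gamma$ as above. By (S2), $\Gamma$ contains at least one leader and at most $b$ leaders.

Suppose first that $\theta>q\cdot x^*-\eta w(q)$. The best leader has similarity at least $\theta$. The hull of its witnesses then contains a point of similarity at least $\theta-\eta w(q)$. So one of the witnesses is $\varepsilon$-good.

Otherwise $x^*\in\Gamma$. The set $(x^*+\Gamma)/2$ is the intersection of a halfspace with $(x^*+P_G)/2$, and it has probability $2^{-d}\nu$. By (S2) it contains a leader $z$. This leader has three properties.

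1. It lies in $\Gamma$, by convexity, so it is among the best $b$.
2. We have $2z-x^*\in P_G$. So $x^*\in M(z)$, and hence $x^*\in G_z$.
3. It is thin. Indeed, Lemma 2.2 gives $V(G_z)/V(G)\le16^dn^{-1/(64C)}\le n^{-1/(128C)}$.

Thus the query reads the cluster of $x^*$. □

**COROLLARY 2.3.** *Let data and queries lie in $\{0,\dots,U\}^d$, where $U\ge1$ and $(d+1)\ln(4dU^2)\le C\ln n$ for a constant $C\geq 1$. Then the bounds of Theorem 2.1 hold for finding an exact Euclidean nearest neighbor.*

PROOF. Map $x$ to $(x,\|x\|^2)$ and $q$ to $(2q,-1)$. The similarity becomes the integer $\|q\|^2-\|q-x\|^2$, and the width is at most $dU^2$. For $\varepsilon=1/(2dU^2)$, every $\varepsilon$-good point is optimal. The hypothesis gives $d=o(\log n)$, so Theorem 2.1 applies. □

### 2.2 Logarithmic dimension

When $d$ is a large multiple of $\log n$, we cannot afford cells that are small in every direction. Instead we find a Euclidean structure and a corrected query in which the optimum stands out by a constant margin, unless a stored witness is already good.

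**THEOREM 2.4.** *Let $C\ge1$ and $\varepsilon$ be constants, and let $d\le C\ln n$. There is a randomized partition index with at most $\sqrt n$ clusters and a table of at most $\sqrt n$ words that has the following guarantee. For each query it returns an $\varepsilon$-good point in time $n^{1-\delta}$ with probability at least $1-n^{-\delta}$, where $\delta=\Omega(\varepsilon^4/C^8)$.*

#### 2.2.1 Choosing the geometry

Let $Q=\{y:w(y)\le1\}$, which is a convex body. Put
$$h=(\ln n)/100,\qquad A=100C,\qquad t=14A^2,$$
so that $d\le Ah$. Ellipsoids have VC dimension $O(d^2)$. Draw a uniform sample $Z$ of $n^{0.08}\operatorname{polylog}n$ points from $Q$. By (S1), with probability $1-1/n$, every ellipsoid's share of $Z$ is within $e^{-4h}/10$ of its share of $\operatorname{vol}Q$. We assume this from now on.

**LEMMA 2.5.** *For every nonempty $G\subseteq S$ one can compute a Euclidean norm $|\cdot|$ and a set of $|Z|$ anchors such that:*

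1. *some ball of radius $1$ contains at least $e^{-2h}|G|/4$ points of $G$;*
2. *every $y\in Q$ is within distance $t$ of an anchor in the dual norm $|\cdot|_*$.*

PROOF. Let $\mu$ and $\pi$ be probability distributions on $G$ and $Z$, with means $\bar x,\bar y$ and covariance matrices $\Sigma_\mu,\Sigma_\pi$. Write $\mathrm{KL}$ for relative entropy with respect to the uniform distribution, and set
$$\Psi=\mathrm{KL}(\mu)+\mathrm{KL}(\pi)-\tfrac h2\,\bar x\cdot\bar y .$$
Translate $S$ so that it contains the origin. Then $|\bar x\cdot\bar y|\le1$. Start with $\mu$ and $\pi$ uniform, so that $\Psi\le h/2$.

Let $\sigma=\|\Sigma_\mu^{1/2}\Sigma_\pi^{1/2}\|$. This is the largest singular value of the kernel $(x-\bar x)\cdot(y-\bar y)$, viewed as an operator from $L^2(\pi)$ to $L^2(\mu)$. Suppose $\sigma>6/h$, and let $f,g$ be the corresponding singular functions. They have mean $0$ and variance $1$. The kernel is bounded by $2$ in absolute value, so $|f|,|g|\le2/\sigma$.

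With $s=\sigma/2$, consider the two pairs of distributions
$$\big((1+sf)\mu,\ (1+sg)\pi\big)\quad\text{and}\quad\big((1-sf)\mu,\ (1-sg)\pi\big).$$
On average over the two pairs, $\bar x\cdot\bar y$ rises by exactly $s^2\sigma$. The average rise in $\mathrm{KL}(\mu)$ equals the average relative entropy of $(1\pm sf)\mu$ with respect to $\mu$. This is at most the $\chi^2$-divergence, which is $s^2$. The same holds for $\pi$. So one of the pairs lowers $\Psi$ by at least
$$s^2(h\sigma/2-2)\ge9/h^2.$$
Since $\Psi\ge-h/2$ always, after $O(h^3)$ such steps we reach
$$\sigma\le6/h,\qquad \mathrm{KL}(\mu)+\mathrm{KL}(\pi)\le h .$$

Let $H=\Sigma_\mu+\zeta I$, with $\zeta>0$ small enough that $\|H^{1/2}\Sigma_\pi^{1/2}\|\le7/h$. Define
$$|x|^2=x^TH^{-1}x/(2d),\qquad |y|_*^2=2d\,y^THy .$$
Then $\mathbb E_\mu|x-\bar x|^2\le1/2$ and $\mathbb E_\pi|y-\bar y|_*^2\le98A^2$. By Markov's inequality, the ball $\{|x-\bar x|\le1\}$ has $\mu$-probability at least $1/2$. Likewise, the ellipsoid $E=\{|y-\bar y|_*\le14A\}$ has $\pi$-probability at least $1/2$.

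If an event of uniform probability $p$ receives probability at least $1/2$, then $\mathrm{KL}\ge\frac12\ln\frac1p-\ln2$. So both events have uniform probability at least $e^{-2h}/4$. This proves (1). It also shows that $\operatorname{vol}(E\cap Q)\ge e^{-2h}\operatorname{vol}(Q)/8$.

For $y\in Q$, the set $y/A+(1-1/A)(E\cap Q)$ lies in $Q$. Since $(1-1/A)^d\ge e^{-2h}$, its relative volume is at least $e^{-4h}/8$. Hence the ellipsoid $y/A+(1-1/A)E$ contains some $z\in Z$, and
$$\big|y-\big(Az-(A-1)\bar y\big)\big|_*\le14A(A-1)\le t .$$
Take the points $Az-(A-1)\bar y$, for $z\in Z$, as the anchors. □

#### 2.2.2 Correcting the query

In the next lemma, coordinates are chosen so that both norms are the standard one. Put $\beta=\varepsilon/(6t)$, and recall that $\eta=\varepsilon/2$.

**LEMMA 2.6.** *Let $R$ be a nonempty finite subset of the unit ball around $o$, and let $y_0$ be an anchor. One can compute a vector $y_1$ and $\operatorname{poly}(t/\varepsilon)$ witnesses in $R$ with the following property. For every $y$ with $|y-y_0|\le t$ and every $x\in R$, either some witness $x'$ has $y\cdot x'\ge y\cdot x-\varepsilon$, or*
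$$(x-o)\cdot(y-y_1)>3\beta\,|y-y_1| .$$

PROOF. Let $\kappa=t^2/\eta$ and $F(p)=y_0\cdot p-\frac\kappa2|p-o|^2$. Start with a point $p\in R$ that maximizes $y_0\cdot p$. Its value is within $\kappa/2$ of the maximum of $F$ over $\operatorname{conv}R$.

While some $x\in R$ has $(x-p)\cdot\nabla F(p)>\eta$, replace $p$ by $p+\frac{\eta}{4\kappa}(x-p)$. Since $|x-p|\le2$, each step raises $F$ by at least $\eta^2/(8\kappa)$. So there are at most $4\kappa^2/\eta^2$ steps. The witnesses are the points of $R$ used, and
$$y_1=\nabla F(p)=y_0-\kappa(p-o).$$

If $y\cdot(x-p)\le\varepsilon$, the first alternative holds, because $p$ lies in the hull of the witnesses. Otherwise put $u=y-y_1$. The stopping rule gives $(x-p)\cdot u>\eta$. Also $\kappa(p-o)=u-(y-y_0)$, so $(p-o)\cdot u\ge(|u|^2-t|u|)/\kappa$. With $r=|u|/t$, adding the two inequalities gives
$$(x-o)\cdot u>\eta(1+r^2-r)\ge\eta r=3\beta|u|.\qquad\square$$

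#### 2.2.3 The index

PROOF OF THEOREM 2.4. *Groups.* Apply Lemma 2.5 repeatedly, each time removing the points in the ball. This partitions $S$ into $O(n^{0.02}\log n)$ groups. Each group has its own norm and anchors, and we work in its own coordinates.

*Nodes.* A node is a set $G$ with a center $o$ such that $|x-o|\le1$ on $G$. Each group is a root node. Set $R=G$, and for each $x_0\in G$ in turn consider
$$\{x\in R:(x-o)\cdot(x_0-o)\ge\beta^2/2\}.$$
If this set has more than $\tau|G|$ points, where $\tau=n^{-\beta^4/40}$, remove it from $R$. It becomes a child with center $o'=o+\frac{\beta^2}2(x_0-o)$.

Points of the child satisfy $|x-o'|^2\le|x-o|^2-\beta^4/4$. So the depth is at most $4/\beta^4$, and each group has $O(n^{0.1})$ nodes.

The final $R$ has no dense cap. Precisely, for every unit vector $u$,
$$\big|\{x\in R:(x-o)\cdot u\ge\beta\}\big|\le2\tau|G|/\beta^2. \tag{1}$$
To see this, call the set $T$ and suppose it is nonempty. Its centroid is at distance at least $\beta$ from $o$. So for some $x_0\in T$, the average of $(x-o)\cdot(x_0-o)$ over $x\in T$ is at least $\beta^2$. These products are at most $1$, so at least $\beta^2|T|/2$ of them are at least $\beta^2/2$. By construction there are at most $\tau|G|$ such points.

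*Clusters.* Let $k=\lfloor(\log_2n)/10\rfloor$, and draw fresh standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^{d+1}$. For $x\in R$, extend $x-o$ by one coordinate to a unit vector $\tilde x$. Cluster $R$ by the signs of $g_1\cdot\tilde x,\dots,g_k\cdot\tilde x$. The leader $\ell(x)$ of the cluster of $x$ consists of the first $d$ coordinates of
$$\frac{\sqrt{\pi/2}}{k}\sum_{j=1}^k\operatorname{sign}(g_j\cdot\tilde x)\,g_j .$$
For a fixed unit vector $u$, the number $\ell(x)\cdot u$ is an average of $k$ independent variables with mean $(x-o)\cdot u$ and subgaussian norm $O(1)$. Hence
$$\Pr\big[\,|\ell(x)\cdot u-(x-o)\cdot u|>\beta\,\big]\le2e^{-\Omega(\beta^2k)}. \tag{2}$$

For each node with $R\neq\emptyset$ and each anchor of its group, store the output of Lemma 2.6. There are $n^{0.22}\operatorname{polylog}n$ clusters, and the table has $n^{0.22}\operatorname{polylog}n$ words.

*Query.* In each group, find the least $\lambda>0$ such that $|q-\lambda y_0|_*\le\lambda t$ for some anchor $y_0$. This takes one quadratic inequality per anchor. By Lemma 2.5, $\lambda\le w(q)$. Put $y=q/\lambda$.

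At each node of the group, read the witnesses stored for $y_0$. If $y\ne y_1$, let $u$ be the unit vector along $y-y_1$, and read the clusters whose leaders satisfy $\ell\cdot u\ge2\beta$. Note that $u$ does not depend on the Gaussians.

Apply Lemma 2.6 to $x^*$ at the node whose set $R$ contains it. In the first alternative, a witness loses at most $\varepsilon\lambda\le\varepsilon w(q)$. In the second, $(x^*-o)\cdot u>3\beta$. By (2), the cluster of $x^*$ is then read with probability $1-n^{-\Omega(\beta^2)}$.

A point in a cluster that is read either belongs to the set in (1) or suffers the deviation in (2). Nodes of equal depth are disjoint, so the expected work is $n^{1-\Omega(\beta^4)}$. Stop the query after time $n^{1-\delta}$, with $\delta$ a small constant multiple of $\beta^4$. Markov's inequality completes the proof. □

### 2.3 Quality of the results in the whole range

**THEOREM 2.7.** *For every constant $C\ge1$ there is $\delta>0$ with the following property. If $d\ln(2/\varepsilon)\le C\ln n$, then every corpus has a randomized partition index with at most $\sqrt n$ clusters and a table of at most $\sqrt n$ words. For each query, it attains $CS_1\ge1-\varepsilon$ in time $n^{1-\delta}$ with probability at least $1-n^{-\delta}$.*

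PROOF. If $d\le10^{-4}C^{-2}\ln n$, use Theorem 2.1. Otherwise $\varepsilon\ge\varepsilon_0=2\exp(-10^4C^3)$. Since $\ln(2/\varepsilon)>1$, we also have $d\le C\ln n$. Use Theorem 2.4 with $\varepsilon_0$. □

**COROLLARY 2.8.** *Under the same hypothesis there are $\delta'=\delta'(C)>0$ and a partition index with a table of $O(n^{3/4})$ words that has the following guarantee. For each query and each $K\le n^{\delta'}$, it attains $CS_K\ge1-\varepsilon$ in time $n^{1-\delta'}$ with probability at least $1-n^{-\delta'}$.*

PROOF. Split $S$ at random into $\lfloor\sqrt n\rfloor$ parts of nearly equal size. Index each part by Theorem 2.7 with constant $3C$, and let $\delta\le1/2$ be the resulting exponent. Query all parts and return the best $K$ answers. This takes time $O(n^{1-\delta/2})$.

With probability $1-O(K^2/\sqrt n+Kn^{-\delta/2})$, two things happen: the $K$ best and $K$ worst points lie in distinct parts, and the parts holding the $K$ best all succeed.

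Let $s_i$ be the $i$-th largest similarity, for $i\le K$. The part holding that point has maximum $s_i$ and minimum at least $\mathit{worst}_K$. Its answer therefore has similarity at least $s_i-\varepsilon(s_i-\mathit{worst}_K)$. Average over $i$, and take $\delta'=\delta/5$. □

### 2.4 The threshold is optimal

**THEOREM 2.9.** *Let $\varepsilon\le1/16$. Consider a randomized partition index whose table has $n\log_2n$ bits and which names at most $n^{1-\delta}$ positions for any query. Suppose that, for every corpus of $n$ unit vectors in $\mathbb R^d$ (repetitions allowed) and every query, it names an $\varepsilon$-good point with probability at least $1/2$. Then*
$$\delta=O\!\left(\frac{\log n}{d\log(1/\varepsilon)}+\frac1d+\frac1{\log n}\right).$$

PROOF. Logarithms are to base $2$. Set
$$p=\lfloor\varepsilon^{-1/2}\rfloor\ge4,\qquad j=\lceil8\log n/\log p\rceil,\qquad m=\lfloor d/(2j)\rfloor .$$
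Since $\delta\le1$, we may assume $m\ge1$. We may also assume $\delta\log n\ge3$.

*The corpus.* Each point consists of $m$ independent uniform blocks from $\{1,\dots,p\}^j$. Represent each symbol by a vertex of the regular $p$-gon on the unit circle, and pad with zeros to dimension $d$. All points have the same length, so rescaling makes them unit vectors without changing $CS_1$.

The query $(i,u)$ has the representation of $u\in\{1,\dots,p\}^j$ in block $i$ and zeros elsewhere. Before rescaling, its width is at most $2j$. Each mismatched symbol lowers the similarity by at least $1-\cos(2\pi/p)\ge8/p^2\ge8\varepsilon$.

Let $u$ be block $i$ of a data point $x$. Then an $\varepsilon$-good point has at most $j/4$ mismatches with $u$. Any other given point achieves this with probability at most
$$2^jp^{-3j/4}\le p^{-j/4}\le n^{-2}.$$
So the index names the position of $x$ itself with probability at least $1/2-1/n$.

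*Compression.* For a position $r$, let $U_{r,i}$ be the set of all $u$ such that the query $(i,u)$ names $r$. For each $i$ we have $\sum_r|U_{r,i}|\le n^{1-\delta}p^j$. Hence all but $n/8$ positions satisfy
$$|U_{r,i}|\le8n^{-\delta}p^j. \tag{3}$$
Call $(r,i)$ *cheap* if (3) holds and block $i$ of the point at position $r$ lies in $U_{r,i}$. The expected fraction of cheap pairs is at least $1/2-1/n-1/8\ge1/4$. Fix the coins of the index so that this remains true. The sets $U_{r,i}$ are now determined by the table.

Describe the corpus by four items: the table, the storage order, one bit per pair saying whether it is cheap, and the blocks. Given the first three, a cheap block has at most $8n^{-\delta}p^j$ possible values. The corpus has entropy $nmj\log p$, so
$$nmj\log p\le2n\log n+nm+nmj\log p-\frac{nm}4(\delta\log n-3).$$
Thus $\delta\le8/m+7/\log n$. Since $1/m=O(j/d)$, the theorem follows. □

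## 3. WHAT REMAINS OPEN

The threshold is determined, but the exponent is not. Suppose $d\ln(2/\varepsilon)=C\ln n$, with $d\to\infty$ and $d=o(\log n)$. Theorems 2.1 and 2.9 then place the best $\delta$ between $\Omega(C^{-2})$ and $O(C^{-1})$. Where the two constructions meet, our proof gives only $\delta=\exp(-O(C^3))$. We do not know whether $\delta=\Omega(1/C)$ is attainable throughout.
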